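# Using Vector Balancing to Obtain a Deterministic Instance of Mesh Adaptive Direct Search with Order-Optimal Polling Directions in Every Dimension $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract** We present an instance of Mesh Adaptive Direct Search (Mads), called BalMads, whose poll directions are as uniformly distributed as any directions can be, up to absolute constants. Like QrMads, it polls the $2n$ directions obtained by rounding an orthogonal basis, but its bases are chosen deterministically. The validity theorem for QrMads shows that the directions are dense. We replace density by the following statement, for $n\ge3$ and runs with bounded iterates. Take any $T$ consecutive iterations among those that refine the mesh to a new finest level. Their $2nT$ directions have an $L^2$ cap discrepancy, a cosine measure and a covering radius that are each within a constant factor of the best value attainable by $2nT$ arbitrary unit vectors. The constant is independent of $n$, of $T$, of the starting level and of the problem. We also show that the discrepancy bound fails for OrthoMads when $n\ge12$, and for QrMads with uniformly random completions of its bases. The results are theoretical, and the constants are not optimized.

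**Keywords** Mesh adaptive direct search (Mads) algorithms · Derivative-free optimization · Spherical cap discrepancy · Cosine measure

## 1 Introduction

The Mads algorithms of Audet and Dennis [1] minimize a black-box function over a black-box feasible set by polling mesh points near the best known solution. Their convergence theory rests on the poll directions becoming dense in the unit sphere. The original instance, LtMads, achieves this with random triangular matrices. OrthoMads [2] does so deterministically with Householder matrices.

In [3], Van Dyke and Asaki observed that Householder directions gather near the coordinate axes in high dimensions. Their remedy, QrMads, takes one direction from an equal area partition of the sphere, completes it to an orthogonal basis at random, and rounds the basis to the mesh. Their main result [3, Theorem 5.1] states that QrMads is a valid Mads instance. The only distribution property it provides is density, and uniformity is supported by experiments. Van Dyke [4] later gave deterministic variants. Bűrmen and Tuma [5] generated poll sets from uniformly distributed orthogonal matrices, which gives uniformity in the limit. To our knowledge, no optimal rate has been proved for any of these instances.

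Our aim is an instance for which uniformity is a theorem, with the best possible dependence on both the dimension and the number of polls. Theorem 5.1 below keeps every property in the theorem of [3]. For $n\ge3$ and bounded iterates, it adds that every window of $T$ consecutive refinements to a new finest level is optimal, up to an absolute constant, for three measures of uniformity at once. It also raises the lower bound on the determinant of the normalized basis from less than $n^{-n/2}$ to an absolute constant.

For a fixed dimension and unrestricted point sets, the optimal order of the $L^2$ cap discrepancy is classical [6, 7]; see [8] for a recent construction. Bilyk and Brauchart [9] gave an elementary proof of the lower bound, which we adapt. The dependence on the dimension is studied in [10], with upper bounds obtained from independent points. We need matching bounds whose constants do not involve the dimension, and we have not found these in the literature even for unrestricted point sets.

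Several of our tools are borrowed. Repeated halving is standard in discrepancy theory [11], and its use with kernels of nearly low rank is due to Dwivedi and Mackey [12] and Carrell et al. [13]. Our sign selection uses the vertex argument of Beck and Fiala [14]. Nets on blocks of coordinates are a known way to approximate a ball by a polytope [15]. The rounding rule and the outer algorithm are those of [3].

The guarantee has a price. The constants are large, the bases are more expensive to prepare than a QR decomposition, and we report no numerical tests. As in [3], the rounded bases are only nearly orthogonal.

Section 2 recalls the Mads framework. Section 3 defines the measures of uniformity and bounds what any set of directions can achieve. Section 4 constructs bases that meet those bounds. Section 5 gives the algorithm and the main theorem, and Sect. 6 compares it with OrthoMads and QrMads.

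## 2 Mesh Adaptive Direct Search

Throughout, $n\ge3$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. **No such constant depends on $n$.**

The problem is to minimize $f$ over $\Omega\subset\mathbb R^n$, starting from $x_0\in\Omega$ with $f(x_0)$ finite. Infeasible points receive the value $+\infty$. At iteration $k$ the mesh is $M_k=V_k+\Delta_k^m\mathbb Z^n$, where $V_k$ is the set of points evaluated so far and $V_0=\{x_0\}$. An optional Search evaluates finitely many mesh points. The Poll then tries the points $x_k+\Delta_k^md$ for $d\in D_k$. The iteration fails if none of these points improves on $x_k$.

We use the parameters of [3]:
$$\Delta_k^p=2^{-\ell_k},\qquad \Delta_k^m=\min\{4^{-\ell_k-\ell_n},4^{-\ell_n}\},\qquad \Delta_k^p/\Delta_k^m=2^{|\ell_k|+2\ell_n}.\tag{1}$$
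The mesh index starts at $0$, drops by one after a success and rises by one after a failure. The offset $\ell_n$ is the least integer with $4^{\ell_n}\ge n$, which is admissible in [3, (6)].

**Definition 2.1** As in [3], an instance is *valid* if it has the following properties, which come from [1, 16].

- (V1) Each $D_k$ is a positive spanning set.
- (V2) Each $d\in D_k$ is a non-negative integer combination of the columns of $[\,I_n\ -I_n\,]$.
- (V3) $\|\Delta_k^md\|_\infty\le\Delta_k^p$ for each $d\in D_k$.
- (V4) The normalized directions of the failed iterations are dense in the unit sphere.
- (V5) Limits of the normalized sets $\overline D_k$ are positive spanning sets.

If the iterates are bounded and the run is not stopped, then $\sup_k\ell_k=\infty$. Indeed, if $\ell_k\le L$ for all $k$, then every iterate lies in the lattice $x_0+4^{-L-\ell_n}\mathbb Z^n$. There are then finitely many successes, so $\ell_k\to\infty$, a contradiction.

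For such a run and each $\ell\ge0$, let $k(\ell)$ be the first failed iteration with mesh index $\ell$. It is the iteration that first refines the mesh beyond level $\ell$. For $s\ge0$ and $T\ge1$, the *window* $X_{s,T}$ is the list of all normalized poll directions at iterations $k(s),\dots,k(s+T-1)$.

## 3 Measures of Uniformity on the Unit Sphere

Let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^{n-1}$, and let $X$ be a list of $m$ unit vectors, with repetitions allowed. Its *cosine measure* and *covering radius* are
$$\operatorname{cm}(X)=\min_{w\in\mathbb S}\max_{x\in X}w\cdot x,\qquad \rho(X)=\max_{w\in\mathbb S}\min_{x\in X}\|w-x\|.$$
They satisfy $\rho^2=2-2\operatorname{cm}$, but a constant-factor estimate for one does not give one for the other. The first is informative when there are few directions, and the second when there are many.

With $\operatorname{Cap}(w,h)=\{x\in\mathbb S:w\cdot x\ge h\}$, the *$L^2$ cap discrepancy* is given by
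$$\operatorname{disc}(X)^2=\int_{-1}^1\int_{\mathbb S}\Bigl(\frac{|X\cap\operatorname{Cap}(w,h)|}{m}-\sigma(\operatorname{Cap}(w,h))\Bigr)^2d\sigma(w)\,dh .$$
We write $\operatorname{disc}^*(m)$, $\operatorname{cm}^*(m)$ and $\rho^*(m)$ for the best values over all lists of length $m$.

The binomial series gives $\sqrt{2-2t}=\sqrt2-\sum_{p\ge1}c_pt^p$ on $[-1,1]$, where $c_p\asymp p^{-3/2}$. Put
$$\mu_p=\int w_1^p\,d\sigma,\qquad K(t)=\sum_{p\ge1}c_p(t^p-\mu_p).$$
Stolarsky's identity [6] (see also [9, (6)–(8)]) states that
$$\operatorname{disc}(X)^2=\frac{\gamma_n}{m^2}\sum_{x,y\in X}K(x\cdot y),\qquad \gamma_n=\frac12\int|w_1|\,d\sigma\asymp n^{-1/2}.\tag{2}$$

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and let $G_j$ be the corresponding Gegenbauer polynomial, normalized by $G_j(1)=1$. We use the following standard facts [17].

- There are continuous maps $\psi_j:\mathbb S\to\mathcal H_j$ with $\langle\psi_j(x),\psi_j(y)\rangle=G_j(x\cdot y)$ and $\psi_j(-x)=(-1)^j\psi_j(x)$. For $j\ge1$ they have mean zero.
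- $G_j'(1)=\lambda_j:=j(j+n-2)/(n-1)$.
- For even $L$, the spaces $\mathcal H_0,\mathcal H_2,\dots,\mathcal H_L$ have total dimension $\binom{L+n-1}{n-1}$.
- $(2j+n-2)\,tG_j=(j+n-2)G_{j+1}+jG_{j-1}$.

The recurrence shows that $|G_j(0)|\le1/(n-1)$ for even $j\ge2$. It also shows that $t^p=\sum_jb_{pj}G_j(t)$ with all $b_{pj}\ge0$, and integration gives $b_{p0}=\mu_p$. Consequently,
$$\sum_{x,y\in X}\bigl((x\cdot y)^p-\mu_p\bigr)\ge0\qquad\text{for every }p.\tag{3}$$

Put $a_j=\sum_pc_pb_{pj}$ and $\varphi(x)=(\sqrt{a_j}\,\psi_j(x))_{j\ge1}$. This is a continuous map of mean zero into the Hilbert space $\mathcal H=\bigoplus_{j\ge1}\mathcal H_j$, and $\langle\varphi(x),\varphi(y)\rangle=K(x\cdot y)$. Thus (2) becomes
$$\operatorname{disc}(X)=\frac{\sqrt{\gamma_n}}{m}\Bigl\|\sum_{x\in X}\varphi(x)\Bigr\|.\tag{4}$$

The optimal discrepancy is governed by the reciprocal moments
$$\Lambda_p:=\frac1{\mu_{2p}}=\prod_{i=0}^{p-1}\Bigl(1+\frac{n-1}{2i+1}\Bigr).$$
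For real $T>0$, define
$$\kappa(T)=\min\{p\ge1:\Lambda_p\ge T\},\qquad \omega(T)=\sqrt{nT}\,\kappa(T)^{-1/4}.$$
In particular, $\omega(1)=\sqrt n$. For fixed $n$, the function $\kappa(T)$ grows like $T^{2/(n-1)}$.

**Lemma 3.1** *For $T>0$ and $a\ge1$, we have $\kappa(T)\le\kappa(aT)\le2a\kappa(T)$ and $\kappa(nT)\le16\kappa(T)$. Hence*
$$(a/2)^{1/4}\,\omega(T)\le\omega(aT)\le a^{1/2}\,\omega(T).\tag{5}$$

*Proof* Let $p=\kappa(T)$ and $p'=\lceil(3ap-1)/2\rceil$, so that $p\le p'\le2ap$. Since $n\ge3$, the $i$-th factor in the product is at least $(2i+3)/(2i+1)$. Therefore $\Lambda_{p'}/\Lambda_p\ge(2p'+1)/(2p+1)\ge a$. This gives the first claim, and (5) follows from it.

Next, $\Lambda_{2p}/\Lambda_p\ge1+p(n-1)/(4p-1)\ge n/4$. Thus $\kappa(nT/4)\le2p$, and the first claim with $a=4$ gives $\kappa(nT)\le16p$. □

We also need the size of a cap. A cap of angular radius $\theta$ has measure $\int_0^\theta\sin^{n-2}/\int_0^\pi\sin^{n-2}$. Using $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$, we obtain, for the Euclidean ball $B(w,r)$,
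$$(r/7)^{n-1}\le\sigma\bigl(\mathbb S\cap B(w,r)\bigr)\le(2r)^{n-1}\qquad(w\in\mathbb S,\ 0<r\le2).\tag{6}$$

**Proposition 3.1** *Every list $X$ of $2nT$ unit vectors, with $T$ a positive integer, satisfies*
$$\Bigl\|\sum_{x\in X}\varphi(x)\Bigr\|\gtrsim\omega(T),\qquad \operatorname{cm}(X)\lesssim\min\Bigl\{1,\sqrt{\tfrac{\log 2T}{n}}\Bigr\},\qquad \rho(X)\gtrsim T^{-1/(n-1)}.$$

*Proof* Let $m=2nT$. For the first bound we follow [9]. By (3), we may discard every power in $K$ except the powers $2p$ with $p\ge\kappa(2m)$. In these we may also discard the terms $(x\cdot y)^{2p}$ off the diagonal. This leaves
$$\Bigl\|\sum_{x\in X}\varphi(x)\Bigr\|^2\ge\sum_{p\ge\kappa(2m)}c_{2p}\Bigl(m-\frac{m^2}{\Lambda_p}\Bigr)\gtrsim m\,\kappa(2m)^{-1/2}.$$
By Lemma 3.1, $\kappa(2m)\le128\kappa(T)$, so the right side is $\gtrsim\omega(T)^2$.

For the second bound we use a theorem of Carl and Pajor [18] and Gluskin [19]. The symmetric convex hull $P$ of $m\ge n$ unit vectors satisfies
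$$\bigl(\operatorname{vol}P/\operatorname{vol}B(0,1)\bigr)^{1/n}\lesssim\sqrt{\log(1+m/n)/n}.$$
If $\operatorname{cm}(X)>0$, then $P\supset B(0,\operatorname{cm}(X))$, and the bound follows.

Finally, (6) gives $2nT\,(2\rho(X))^{n-1}\ge1$, and $(2n)^{1/(n-1)}\le\sqrt6$. □

## 4 Constructing a Sequence of Bases

We now attain all three bounds with a single sequence of orthogonal matrices. For a matrix $U$ with unit columns $u_1,\dots,u_n$, put
$$\Phi(U)=\sum_{i=1}^n\bigl(\varphi(u_i)+\varphi(-u_i)\bigr).$$
For a finite nonempty list $F$ of orthogonal matrices and an orthogonal matrix $R$, put
$$\Phi_F(R)=\frac1{|F|}\sum_{U\in F}\Phi(RU).$$
The map $\Phi_F$ is continuous and has mean zero for the Haar measure. No constant below depends on $F$.

The first step shows that all these vectors lie close to a common subspace of low dimension.

**Lemma 4.1** *For each integer $r\ge0$ there is a subspace $\mathcal V_r\subset\mathcal H$ of dimension at most $r$ such that, for all $F$ and $R$,*
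$$\operatorname{dist}(\Phi_F(R),\mathcal V_r)^2\lesssim n\,\kappa(r+1)^{-1/2}.$$
*In particular, $\|\Phi(Q)\|\lesssim\sqrt n$ for every orthogonal $Q$.*

*Proof* By convexity it suffices to treat $\Phi(Q)$ with $Q$ orthogonal. Write $\delta=n-1$ and $\beta(p)=\binom{p+\delta}{\delta}=\prod_{u=1}^p(1+\delta/u)$. Let $L\ge2$ be the least even integer with $\beta(L)>r+1$. Let $\mathcal V_r$ be the sum of the $\mathcal H_j$ with $j$ even and $2\le j\le L-2$. Its dimension is $\beta(L-2)-1\le r$.

The odd components of $\Phi(Q)$ vanish, and the columns of $Q$ are orthogonal. Hence
$$\operatorname{dist}(\Phi(Q),\mathcal V_r)^2=4\sum_{j\ge L,\ j\text{ even}}a_j\bigl(n+n(n-1)G_j(0)\bigr)\le8n\sum_{j\ge L}a_j .$$
Evaluating $t^p=\sum_jb_{pj}G_j(t)$ and its derivative at $t=1$ gives $\sum_jb_{pj}=1$ and $\sum_jb_{pj}\lambda_j=p$. By Markov's inequality,
$$\sum_{j\ge L}a_j\le\sum_{p\ge1}c_p\min\{1,p/\lambda_L\}\lesssim\lambda_L^{-1/2}.$$

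It remains to show that $\kappa(r+1)\lesssim\lambda_L$. Comparing factors gives $\Lambda_p^2\ge\beta(2p)\ge\beta(p)$. It therefore suffices to find $p\lesssim\lambda_L$ with $\beta(p)\ge\beta(L)^2$. We use $(a/b)^b\le\binom ab\le(3a/b)^b$ and $\lambda_L\ge\max\{L,\,L(L+\delta)/(2\delta)\}$.

If $\delta\ge100L$, take $p=4L$. Then
$$\beta(p)\ge\bigl(\delta/(4L)\bigr)^{4L}\ge(6\delta/L)^{2L}\ge\beta(L)^2 .$$
If $\delta<100L$, take $p=\lceil9(L+\delta)^2/\delta\rceil$. Then $p\lesssim L(L+\delta)/\delta$, and
$$\beta(p)\ge(p/\delta)^\delta\ge\bigl(3(L+\delta)/\delta\bigr)^{2\delta}\ge\beta(L)^2 .\qquad\square$$

**Lemma 4.2** *Let $v_i=\Phi_F(R_i)-\Phi_F(R_i')$ for $1\le i\le m$, where $R_i$ and $R_i'$ are orthogonal. There are signs $\varepsilon_i=\pm1$ with $\|\sum_i\varepsilon_iv_i\|\lesssim\omega(m)$.*

*Proof* We move a point $z\in[-1,1]^m$ from the origin to a corner of the cube in rounds. Call a coordinate *free* if it lies in $(-1,1)$. Only free coordinates are moved.

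Suppose $s\ge1$ coordinates are free, and let $r=\lfloor s/4\rfloor$. Project the corresponding $s$ vectors onto $\mathcal V_r$ and onto its orthogonal complement. This writes their Gram matrix as $\Gamma_1+\Gamma_2$, with both terms positive semidefinite and $\operatorname{rank}\Gamma_1\le r$. Since $s\le4(r+1)$, Lemmas 4.1 and 3.1 give
$$\operatorname{tr}\Gamma_2\lesssim sn\,\kappa(r+1)^{-1/2}\lesssim\omega(s)^2 .$$

Let $W\subset\mathbb R^s$ be the orthogonal complement of the range of $\Gamma_1$ and of $r$ leading eigenvectors of $\Gamma_2$. Its codimension is at most $2r$, and every $u\in W$ satisfies
$$\Bigl\|\sum_iu_iv_i\Bigr\|^2=u^T\Gamma_2u\le\frac{\operatorname{tr}\Gamma_2}{r+1}\,\|u\|^2 .$$

Move the free part $z'$ of $z$ to a vertex of the polytope $(z'+W)\cap[-1,1]^s$. At a vertex, no nonzero vector of $W$ is supported on the coordinates that are still free. Hence at most $2r\le s/2$ coordinates remain free. The displacement has $\|u\|^2\le4s$, so $\sum_iz_iv_i$ changes by $\lesssim\omega(s)$ in norm.

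In round $j=0,1,\dots$ we have $s\le2^{-j}m$, so $\omega(s)\lesssim2^{-j/4}\omega(m)$ by (5). Summing over the rounds proves the lemma. □

The signs will be used to split a list of matrices into two halves. By choosing the pairs carefully, we also keep the first columns of each half spread over the sphere.

**Proposition 4.1** *For every $F$ there are orthogonal matrices $R_1,R_2,\dots$ such that every interval $J$ of $T$ consecutive positive integers satisfies*
$$\Bigl\|\sum_{j\in J}\Phi_F(R_j)\Bigr\|\lesssim\omega(T),\qquad \rho\bigl((R_je_1)_{j\in J}\bigr)\lesssim T^{-1/(n-1)}.$$

*Proof* A *cell* is the intersection of $\mathbb S$ with a half-open dyadic cube of side at most one. Any two cells are nested or disjoint, and their boundaries in $\mathbb S$ have measure zero. For a list $Y$ of orthogonal matrices, let $S(Y)=\sum_{R\in Y}\Phi_F(R)$. Let $\#(Y,Z)$ count the members of $Y$ whose first column lies in the cell $Z$.

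Fix $A\ge0$. We construct the block of matrices $R_j$ with $2^A\le j<2^{A+1}$. Call a cell *large* if its measure is at least $2^{-A}$. There are finitely many large cells.

*Starting list.* Fix a sequence of orthogonal matrices that is equidistributed for the Haar measure. For example, apply the inverse normal distribution function to the Halton sequence in dimension $n^2$ and orthonormalize the resulting matrices, replacing singular ones by $I_n$. This map is continuous almost everywhere and carries Lebesgue measure to Haar measure [20]. For all large $A'$, the list $Y$ of the first $2^{A'}$ terms satisfies
$$\|S(Y)\|\le2^{A'-A}\sqrt n,\qquad \#(Y,Z)\ge2^{A'-1}\sigma(Z)\ \text{ for every large cell }Z.\tag{7}$$
Take the least $A'\ge A$ for which (7) holds.

*Halving.* Let $Y'$ be a list of length $2^{a+1}$. Order it so that, for each large cell, the members whose first columns lie in that cell are consecutive. This is possible because the cells are nested or disjoint.

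Pair the first member with the second, the third with the fourth, and so on. Apply Lemma 4.2 to the pairs, and let the sign of each pair decide which of its members goes to which half. A large cell splits at most two pairs. Thus either half $Y''$ satisfies
$$\bigl\|S(Y'')-\tfrac12S(Y')\bigr\|\lesssim\omega(2^a),\qquad \#(Y'',Z)\ge\tfrac12\#(Y',Z)-1 .$$

Starting from $Y$, halve repeatedly and keep one half until the length is $2^A$. From then on keep both halves, placing the first before the second, until only single matrices remain. This defines and orders the block.

Let $Y_a$ be any list of length $2^a\le2^A$ that occurs in this process. Iterating the two estimates, and using (7) and (5), gives
$$\|S(Y_a)\|\lesssim2^{a-A}\sqrt n+\sum_{i\ge0}2^{-i}\omega(2^{a+i})\lesssim\omega(2^a),\qquad \#(Y_a,Z)\ge2^{a-1}\sigma(Z)-2\tag{8}$$
for every large cell $Z$. In particular, the first columns of $Y_a$ meet every cell of measure greater than $2^{2-a}$.

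*Covering.* Let $w\in\mathbb S$ and $0<r\le2$. Choose a dyadic side length $h$ with $r/4<h\sqrt n\le r/2$. The cubes of side $h$ that meet $\mathbb S\cap B(w,r/2)$ lie in $B(w,r)$. Since $\operatorname{vol}B(0,1)\le(2\pi\mathrm e/n)^{n/2}$, there are at most $17^n$ of them. By (6) and $n\le\frac32(n-1)$, one of their cells has measure at least
$$17^{-n}(r/14)^{n-1}\ge(r/1000)^{n-1}.$$
For $r=3000\cdot2^{-a/(n-1)}$ this exceeds $2^{2-a}$. The first columns of $Y_a$ therefore have covering radius at most $3000\cdot2^{-a/(n-1)}$. This bound is trivial when it exceeds $2$.

*Intervals.* Every dyadic interval $[i2^a,(i+1)2^a)$ with $i\ge1$ indexes a list $Y_a$ in one of the blocks. The interval $J$ is a disjoint union of such intervals, with at most two of each length, and one of them has length at least $T/4$. That one gives the covering bound. Summing (8) over all of them with (5) gives the other bound. □

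The covering bound in Proposition 4.1 says nothing until $T$ is exponential in $n$. For shorter intervals we insert small groups of bases that have a good cosine measure.

**Lemma 4.3** *For $1\le b\le n$ there is a list $F_b$ of $3^b$ orthogonal matrices whose columns have cosine measure at least $\frac13\sqrt{b/n}$.*

*Proof* Split the coordinates into $\lceil n/b\rceil\le2n/b$ blocks of size at most $b$. In the unit sphere of each block, take a maximal set of points at mutual distance at least one. By a volume comparison it has at most $3^b$ points. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. Repeat points so that each block has exactly $3^b$.

Let the $i$-th matrix be block diagonal and orthogonal, with the $i$-th point of each block among its columns. Every $w\in\mathbb S$ has norm at least $\sqrt{b/(2n)}$ on some block. Some column therefore has inner product at least $\frac12\sqrt{b/(2n)}\ge\frac13\sqrt{b/n}$ with $w$. □

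**Proposition 4.2** *There are orthogonal matrices $Q_1,Q_2,\dots$ with the following property. Let $J$ be any interval of $T$ consecutive positive integers, and let $X$ list the columns of $\pm Q_t$ for $t\in J$. Then*
$$\Bigl\|\sum_{t\in J}\Phi(Q_t)\Bigr\|\lesssim\omega(T),\qquad \operatorname{cm}(X)\gtrsim\min\Bigl\{1,\sqrt{\tfrac{\log 2T}{n}}\Bigr\},\qquad \rho(X)\lesssim T^{-1/(n-1)}.$$

*Proof* Let $F_0=(I_n)$. For $\nu\ge0$, let *stream* $\nu$ consist of the odd multiples of $2^\nu$. To this stream assign the list $F=F_b=(U_1,\dots,U_{|F|})$ with $b=\min\{n,\lfloor\nu/10\rfloor\}$, and the sequence $(R_j)$ that Proposition 4.1 gives for $F$. Fill the positions of the stream, in order, with
$$R_1U_1,\dots,R_1U_{|F|},\quad R_2U_1,\dots,R_2U_{|F|},\quad\dots$$
We call the matrices with a common factor $R_j$ a *group*. The sum of $\Phi$ over a group is $|F|\,\Phi_F(R_j)$.

If $2^\nu<T$, then $J$ contains at most $T/2^\nu$ terms of stream $\nu$. They form a run of complete groups, together with at most $2|F|$ other matrices. By Proposition 4.1, Lemma 4.1 and (5), their contribution to the sum has norm
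$$\lesssim|F|\,\omega(T/2^\nu)\lesssim3^{\nu/10}\,2^{-\nu/4}\,\omega(T).$$
These bounds are summable over $\nu$, because $3^{1/10}<2^{1/4}$. The streams with $2^\nu\ge T$ together contain at most one element of $J$, which contributes $\lesssim\sqrt n\lesssim\omega(T)$. This proves the first estimate.

The interval $J$ contains at least $\lfloor T/2\rfloor$ consecutive terms of stream $0$, for which $F=(I_n)$. Proposition 4.1 gives the third estimate when $T\ge2$, and it is trivial when $T=1$.

A single basis and its negative have cosine measure $n^{-1/2}$. This proves the second estimate for $T<4\cdot3072$. For larger $T$, let $b$ be the largest integer in $[1,n]$ with $4\cdot3072^b\le T$. Then $J$ contains at least $\lfloor T/2^{10b+1}\rfloor\ge2\cdot3^b$ consecutive terms of stream $10b$. It therefore contains a complete group, which is a rotated copy of $F_b$. Lemma 4.3 gives $\operatorname{cm}(X)\ge\frac13\sqrt{b/n}$, and either $b=n$ or $b\gtrsim\log2T$. □

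*Note 4.1* We resolve all choices above by fixed rules, so $(Q_t)$ depends only on $n$. Each finite part of it is obtained in finitely many steps, without evaluating $f$, and can be stored for later use. A round of Lemma 4.2 requires an eigenvalue decomposition and a vertex of a polytope. We do not prove a bound on the length of the starting lists in (7), so we make no claim about running time.

## 5 The BalMads Instance of Mads

We pass to the mesh by the rule of [3]. Given an orthogonal matrix $Q$ with columns $q_i$ and a mesh index $\ell$, let $H(Q,\ell)$ have the columns
$$d_i=\operatorname{round}\Bigl(2^{|\ell|+2\ell_n}\frac{q_i}{\|q_i\|_\infty}\Bigr).$$
The algorithm is given in Fig. 1.

**Fig. 1** The BalMads algorithm

> **[0] Initialization.** Choose $x_0\in\Omega$. Set $\ell_0\leftarrow0$ and $k\leftarrow0$.
>
> **[1] Iteration $k$.** Set $t_k\leftarrow\ell_k+1$ if $\ell_k\ge\ell_j$ for all $j<k$. Otherwise set $t_k\leftarrow1+\max_{j<k}t_j$.
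>
> Search (optional): evaluate $f$ at finitely many points of $M_k$.
>
> Poll (may stop at, or be skipped after, a success): with $H_k=H(Q_{t_k},\ell_k)$ and $D_k=[\,H_k\ -H_k\,]$, evaluate $f$ at $x_k+\Delta_k^md$ for $d\in D_k$.
>
> **[2] Updates.** If a better point was found, take it as $x_{k+1}$ and set $\ell_{k+1}\leftarrow\ell_k-1$. Otherwise set $x_{k+1}\leftarrow x_k$ and $\ell_{k+1}\leftarrow\ell_k+1$. Increase $k$ and return to [1].

The next lemma shows that rounding costs little, with no loss that grows with the dimension.

**Lemma 5.1** *Let $\eta=2^{-|\ell|}$, and let $U$ have the columns $u_i=d_i/\|d_i\|$. Then:*

- (a) *$\|d_i\|_\infty=2^{|\ell|+2\ell_n}$ and $\|u_i-q_i\|\le\eta/\sqrt n$.*
- (b) *The least singular value of $U$ is at least $(2-\eta)/(2+\eta)$, and $|\det U|\ge\exp(-C\eta^2)$.*
- (c) *$\|\Phi(U)-\Phi(Q)\|^2\lesssim\eta\sqrt n$.*

*Proof* The largest entry in absolute value of the vector being rounded is an integer, which gives the first equality. Write $d_i=\alpha_i(q_i+\xi_i)$, where $\alpha_i=2^{|\ell|+2\ell_n}/\|q_i\|_\infty\ge n/\eta$. Then $\|\xi_i\|\le\sqrt n/(2\alpha_i)\le\eta/(2\sqrt n)$, and $\|u_i-q_i\|\le2\|\xi_i\|$. This proves (a). In the Frobenius norm it follows that
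$$\|U-Q\|_{\mathrm F}\le\eta,\qquad\|U^TU-I_n\|_{\mathrm F}\le3\eta .$$

The matrix with columns $q_i+\xi_i$ has least singular value at least $1-\eta/2$, and its columns have length at most $1+\eta/2$. Normalizing the columns gives the first part of (b). The eigenvalues $s_i$ of $U^TU$ thus lie in $[1/9,4]$, and they sum to $n$. On this interval, $\log s\ge(s-1)-C(s-1)^2$. Summing over $i$ gives $\log\det(U^TU)\ge-9C\eta^2$, which completes (b).

For (c), put
$$g(t)=\sum_{p\ge1}c_{2p}t^{2p}=\sqrt2-\tfrac12\bigl(\sqrt{2-2t}+\sqrt{2+2t}\bigr).$$
Then $0\le g(t)\le t^2$ and $g(1)-g(t)\le\frac12\sqrt{2-2t}$. The inner product of $\varphi(x)+\varphi(-x)$ and $\varphi(y)+\varphi(-y)$ equals $4g(x\cdot y)$ minus a constant. The constant cancels in a difference, so
$$\tfrac14\|\Phi(U)-\Phi(Q)\|^2=\sum_{i,j}\bigl(g(u_i\cdot u_j)+g(q_i\cdot q_j)-2g(u_i\cdot q_j)\bigr).\tag{9}$$
A term with $i=j$ is at most $\|u_i-q_i\|$. A term with $i\ne j$ is at most $(u_i\cdot u_j)^2$. The total is at most $\eta\sqrt n+9\eta^2$. □

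We can now state the main result.

**Theorem 5.1** *Let $n\ge3$. Suppose BalMads is run without stopping, on any problem and with any Search, and that its iterates are bounded. Then it is a valid Mads instance, and the following hold with absolute constants.*

(i) *At every iteration, with $\eta_k=2^{-|\ell_k|}$ and bars denoting normalized columns,*
$$\operatorname{cm}(\overline D_k)\ge\frac{2-\eta_k}{2+\eta_k}\cdot\frac1{\sqrt n},\qquad|\det\overline H_k|\ge\exp(-C\eta_k^2).$$

(ii) *For every $s\ge0$ and every $T\ge1$,*
$$\begin{aligned}
\operatorname{disc}(X_{s,T})&\asymp\operatorname{disc}^*(2nT)\asymp n^{-3/4}\,T^{-1/2}\,\kappa(T)^{-1/4},\\
\operatorname{cm}(X_{s,T})&\asymp\operatorname{cm}^*(2nT)\asymp\min\bigl\{1,\sqrt{\log(2T)/n}\bigr\},\\
\rho(X_{s,T})&\asymp\rho^*(2nT)\asymp T^{-1/(n-1)}.
\end{aligned}$$

*Proof* For $w\in\mathbb S$ we have $\|\overline H_k^Tw\|_\infty\ge\|\overline H_k^Tw\|/\sqrt n$. Part (i) therefore follows from Lemma 5.1(b).

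We turn to (ii). The mesh index cannot exceed $\ell$ before a failure occurs at index $\ell$. Hence $t_{k(\ell)}=\ell+1$, and iteration $k(\ell)$ uses the basis $H(Q_{\ell+1},\ell)$. By Proposition 4.2 and Lemma 5.1(c),
$$\Bigl\|\sum_{x\in X_{s,T}}\varphi(x)\Bigr\|\lesssim\omega(T)+n^{1/4}\sum_{\ell\ge0}2^{-\ell/2}\lesssim\omega(T).$$
Together with (4) and Proposition 3.1, this proves the first line of (ii).

For the other two lines, use only the last $T'=\lceil T/2\rceil$ levels of the window. Each of these levels is at least $\lfloor T/2\rfloor$. By Lemma 5.1(a), rounding moves each of their directions by at most $\epsilon_T=2^{-\lfloor T/2\rfloor}/\sqrt n$. Proposition 4.2 then gives
$$\rho(X_{s,T})\le C\,T'^{-1/(n-1)}+\epsilon_T,\qquad \operatorname{cm}(X_{s,T})\ge c\min\bigl\{1,\sqrt{\log(2T')/n}\bigr\}-\epsilon_T .$$
Since $\epsilon_T\lesssim T^{-1/2}\le T^{-1/(n-1)}$, the first inequality is the required upper bound on $\rho$.

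In the second inequality, the leading term is $\gtrsim n^{-1/2}$. It is therefore at least $2\epsilon_T$ once $T$ exceeds an absolute constant. For smaller $T$, part (i) gives $\operatorname{cm}(X_{s,T})\ge1/(3\sqrt n)$, which is enough. Proposition 3.1 supplies the opposite bounds for all lists of length $2nT$, and (ii) follows.

It remains to check Definition 2.1.

- (V1) holds because $H_k$ is nonsingular by (i).
- (V2) holds because $H_k$ has integer entries.
- (V3) holds with equality, by (1) and Lemma 5.1(a).
- (V4) holds because $\rho(X_{0,T})\to0$.
- (V5) holds because (i) bounds $|\det\overline H_k|$ below by a positive constant, so every limit of the matrices $\overline H_k$ is nonsingular. □

In [3], uniform directions were expected to keep the algorithm from stalling near a constraint boundary. Theorem 5.1 gives a precise form of this expectation. Say that $x\in\Omega$ has a *descent cone* of angle $\theta\in(0,\pi/2)$ and length $r$ if there is $w\in\mathbb S$ with the following property. Whenever $u\in\mathbb S$, $u\cdot w>\cos\theta$ and $0<\alpha\le r$, the point $x+\alpha u$ is feasible and has a lower objective value than $x$.

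**Corollary 5.1** *Under the assumptions of Theorem 5.1, suppose iterations $k(s),\dots,k(s+T-1)$ all have the same center $x$. Suppose $x$ has a descent cone of angle $\theta$ and length at least $2^{-s}\sqrt n$. Then $T\le(C/\theta)^{n-1}$. If $\cos\theta\le c$, then also $T\le\exp(Cn\cos^2\theta)$.*

*Proof* Every poll step in these iterations has Euclidean length at most $2^{-s}\sqrt n$, and every one of them fails. Hence no direction of $X_{s,T}$ lies in the cone. Thus $\rho(X_{s,T})\ge2\sin(\theta/2)$ and $\operatorname{cm}(X_{s,T})\le\cos\theta$. Now apply Theorem 5.1(ii). □

No deterministic method that tries $2n$ points per iteration can do better, apart from the values of the constants. To see this, run such a method for $T$ iterations on the zero function, starting from the origin. Define $\theta$ by $\cos\theta=\operatorname{cm}^*(2nT)$. Some $w\in\mathbb S$ makes an angle of at least $\theta$ with every nonzero point tried. The method then behaves identically on the Lipschitz function
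$$f(y)=\min\{0,\ \|y\|\cos\theta-w\cdot y\},$$
which has a descent cone of angle $\theta$ and arbitrary length at the origin.

Because the bounds hold in every window, they also apply to runs with several accumulation points. We use the Clarke derivative $f^\circ$ and the hypertangent cone as in [1].

**Corollary 5.2** *Under the assumptions of Theorem 5.1, suppose $\|x_{k(\ell+1)}-x_{k(\ell)}\|\to0$. Let $\hat x\in\Omega$ be any accumulation point of $(x_{k(\ell)})$ near which $f$ is Lipschitz. Then $f^\circ(\hat x;v)\ge0$ for every $v$ hypertangent to $\Omega$ at $\hat x$.*

*Proof* We may assume $\|v\|=1$. For each $T$ there is $s\ge T$ such that $x_{k(s)},\dots,x_{k(s+T-1)}$ all lie within $1/T$ of $\hat x$. One of these iterations has a normalized direction within $CT^{-1/(n-1)}$ of $v$.

We thus obtain failed poll points $y_T+\alpha_Tu_T$ with centers $y_T\to\hat x$, step lengths $\alpha_T\downarrow0$ and directions $u_T\to v$. They are eventually feasible, because $v$ is hypertangent. Hence $f(y_T+\alpha_Tu_T)\ge f(y_T)$ for large $T$. Since $f$ is Lipschitz near $\hat x$, dividing by $\alpha_T$ and taking the upper limit gives $f^\circ(\hat x;v)\ge0$. □

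We do not claim this conclusion without the assumption on successive centers. Adding a covering step [21] is a different way to control all refined points.

## 6 Comparison with OrthoMads and QrMads

We show that neither earlier instance satisfies the discrepancy bound of Theorem 5.1. The normalized bases of OrthoMads are Householder matrices $I_n-2vv^T$ with $v\in\mathbb S$. The first result confirms the clustering reported in [3], however the vectors $v$ are chosen.

**Proposition 6.1** *Let $n\ge12$, and let $X$ list the columns of $T$ Householder matrices and their negatives. Then $\operatorname{disc}(X)\gtrsim n^{-3/4}$ for every $T$.*

*Proof* Let $Z=\sum_{x\in X}\bigl(x^{\otimes4}-\int y^{\otimes4}d\sigma(y)\bigr)$. Keeping only the fourth power in $K$, as (3) allows, gives $\|\sum_{x\in X}\varphi(x)\|^2\ge c_4\|Z\|^2$.

The tensor $\sum_ie_i^{\otimes4}$ has norm $\sqrt n$. Its inner product with $Z$ is $\sum_{x\in X}\bigl(\sum_ix_i^4-3/(n+2)\bigr)$. The diagonal entries of a Householder matrix satisfy
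$$\sum_i(1-2v_i^2)^4\ge\sum_i(1-8v_i^2)=n-8 .$$
The inner product is therefore at least $2T(n-11)\ge Tn/6$. Thus $\|Z\|\gtrsim T\sqrt n$, and (4) gives the claim. □

By Theorem 5.1(ii), $n^{-3/4}$ is already the order of the discrepancy of a single poll set. QrMads avoids this defect, but it distributes only one column of each basis deliberately.

**Proposition 6.2** *Run QrMads with the parameters (1), with $n\ge3$, from a global minimizer, so that every iteration fails. Suppose the matrices that complete its bases are Haar distributed and independent of each other and of the partition centers. Then, for all $s$ and all $T$ above an absolute constant,*
$$\bigl(\mathbb E\operatorname{disc}(X_{s,T})^2\bigr)^{1/2}\gtrsim\kappa(T)^{1/4}\operatorname{disc}^*(2nT).$$

*Proof* Condition on the partition centers. The $T$ unrounded bases are then independent. Let $Q$ be one of them, and let $Q'$ be an independent copy. Up to signs, they share their first column, and their other columns are independent uniformly random bases of its orthogonal complement. By (9),
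$$\tfrac18\|\Phi(Q)-\Phi(Q')\|^2=(n-1)g(1)-\sum_{i,j\ge2}g(q_i\cdot q_j').$$
We have $g(t)\le c_2t^2+(g(1)-c_2)t^4$, and
$$\sum_{i,j\ge2}(q_i\cdot q_j')^2=n-1,\qquad\mathbb E\sum_{i,j\ge2}(q_i\cdot q_j')^4=\frac{3(n-1)}{n+1}\le\tfrac34(n-1).$$
Since $g(1)-c_2\ge c_4$, the variance $\frac12\mathbb E\|\Phi(Q)-\Phi(Q')\|^2$ is $\gtrsim n$.

Variances add, so the sum of $\Phi$ over the $T$ unrounded bases has mean square norm $\gtrsim nT$. By Lemma 5.1(c), rounding changes the sum by $\lesssim n^{1/4}$ in norm, which is absorbed once $T$ exceeds an absolute constant. Finally, $\sqrt{nT}=\kappa(T)^{1/4}\omega(T)$, and the claim follows from (4) and Theorem 5.1(ii). □

For fixed $n$, the factor $\kappa(T)^{1/4}$ grows like $T^{1/(2n-2)}$, which is slow when $n$ is large. In that range, the main gain of BalMads is that its guarantees hold with certainty and in every window.

## 7 Conclusions

QrMads was designed to spread its poll directions evenly, and its validity theorem establishes their density. For $n\ge3$ and bounded iterates, BalMads retains that theorem with deterministic polling and the same mesh and rounding rules. In addition, every window of its directions has the optimal order of discrepancy, cosine measure and covering radius, with constants that do not depend on the dimension. Requiring directions to arrive in nearly orthogonal bases, on a mesh and in a fixed order therefore costs only a constant factor in these three measures.

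Two questions remain open. One is to find a short explicit starting list in (7), which would give a bound on the cost of preparing the bases. The other is whether a version with smaller constants improves on QrMads in numerical practice.
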